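# Gradient Norm Penalties Create Critical Layers in High-Gain Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Layer-wise sharpness-aware minimization relies on the observation that a few layers of a residual network carry most of the gradient norm. We show that the gradient norm penalty can itself produce these layers. We study ReLU residual networks without biases or normalization, on a continuous input distribution with connected support, whose outputs are non-degenerate and much larger than their inputs. Suppose that the gradient norm times the weight norm is at most $K$ times the output scale. We prove that, at sufficiently large gain, all but at most $K/2$ blocks can be deleted together with vanishing relative error. The result is uniform in depth and width. For a non-degenerate one-block target of large gain, the exact fits of a fixed width that minimize the gradient penalty plus weight decay put almost all of the gradient norm in one block. An extra penalty on the top block is then asymptotically equivalent to an extra penalty on all blocks. For linear networks with whitened inputs, the flattest fits have exactly one nonzero block when all singular values of the target are at least 6. For expanding isotropic linear targets, we also find the exact weight decay at which concentration disappears.

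**Keywords:** Deep Learning, Sharpness-Aware Minimization, Layer-wise, Residual Networks

## 1 Introduction

Sharpness-aware minimization (SAM) [2] can be viewed as a penalty on the gradient norm [3], and it costs a second gradient evaluation per step. Lee [1] reduced this cost by penalizing only the layers with the largest gradient norm. In the reported experiments on residual architectures, a handful of layers was enough to reach the accuracy of SAM.

The method depends on the existence of a few *critical layers*, which [1] observes but does not explain. Zhang et al. [4] made a related observation: most layers of a trained residual network can be reset with little damage, while a few cannot. Existing theory mostly points the other way. Rescaling symmetry equalizes the layer-wise gradient norms of a plain network at a flattest minimum [17]. Deep residual networks are usually analyzed as long sequences of equally small steps [18, 19].

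In this paper, we identify a mechanism that singles out a few blocks from arbitrarily many identical ones. A residual block can have a small gradient by doing almost nothing, or by overwhelming its skip connection. The states in between are expensive. A nonlinear network could avoid this cost by moving its representation in directions that the later layers ignore. We rule this out with a volume argument, which applies when the output directions have a bounded density.

Our main result, Theorem 1, concerns bias-free, unnormalized ReLU residual networks with such outputs, a connected continuous input distribution, and a large gain from input to output. It shows that a bound on the gradient norm times the weight norm, relative to the gain, bounds the effective depth. A fixed set of blocks overwrites the representation, and the combined relative movement in all other blocks tends to zero. Theorem 2 applies this to regularized exact fits. For one-block targets, it shows that the selection rule of [1], applied to expected gradient norms, finds the critical block, and that penalizing the other blocks further adds nothing asymptotically.

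These two theorems are asymptotic in the gain. We therefore also study linear residual networks, where we obtain exact results at small gain and identify the cause of the effect. Our results describe networks and minimizers. We analyze training dynamics only in the scalar case.

## 2 Related Work

Mueller et al. found that perturbing only the normalization layers can outperform SAM [7]. Cheng et al. and Huang et al. proposed further rules for selecting or weighting layers [8, 9]. Haas et al. showed that standard SAM effectively perturbs only the last layer at infinite width [10]. That effect comes from the different width scalings of the layers, whereas our blocks all have the same shape. Veit et al. studied the deletion of residual blocks empirically [5], and Chatterji et al. bounded generalization in terms of module criticality [6].

Smith et al. showed that SGD implicitly penalizes the squared mini-batch gradient norm [11]. Li et al. and Wen et al. derived a flow that decreases the Hessian trace along a manifold of minima, for label-noise SGD and single-sample SAM respectively [12, 13]. Chen et al. showed that gradient noise can attract SGD to simpler subnetworks [24].

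Mulayoff and Michaeli, Ding et al., and Gatmiry et al. studied the flattest minima of plain linear networks [14, 15, 16]. The nuclear-norm value of a single block in our Theorem 3 is the two-layer value found in this line of work. Marion and Chizat analyzed linear networks with one near-identity matrix per layer [20].

The closest structural result we know is due to Jacot [21], who derived a low-rank bottleneck in deep plain networks from bounds on the weight norm and the tangent kernel. Our hypothesis is a whole-network version of the relative flatness of Petzka et al. [22]. The idea of bounding sensitivity to activations by sensitivity to weights, used in Lemma A.1, appears in [22, 23]. To our knowledge, none of these works derives a depth-independent number of critical blocks from a gradient norm bound.

## 3 Critical Layers in ReLU Residual Networks

### 3.1 Problem Setting

We consider the network
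$$h_0=x,\qquad h_l=h_{l-1}+U_l\,\phi(V_lh_{l-1})\quad(1\le l\le L),\qquad f(x)=h_L. \tag{1}$$
Here $\phi$ is the ReLU, $U_l\in\mathbb R^{d\times m}$, and $V_l\in\mathbb R^{m\times d}$. Block $l$ has parameters $\theta_l=(U_l,V_l)$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{op}$ for the operator norm, and $\|\cdot\|_*$ for the nuclear norm. Define
$$G_l=\mathbb E\Big\|\frac{\partial f(x)}{\partial\theta_l}\Big\|^2,\qquad G=\sum_lG_l,\qquad W=\sum_l\|\theta_l\|^2 .$$
Derivatives are computed by backpropagation with $\phi'(0)=0$.

Suppose that the labels are $F(x)$ plus independent centered noise with identity covariance, and that the network *fits* $F$, meaning that $f=F$ on the support of the inputs. Then $G_l$ is the expected squared norm of the stochastic gradient of $\frac12\|f(x)-y\|^2$ in block $l$. The sum $G$ is the trace of the Gauss–Newton matrix.

**Assumption 1.** *(Inputs): $d\ge2$, and $x$ has a fixed law $\mu$ on the unit sphere with a bounded density and connected support $\mathcal X$.*

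**Assumption 2.** *(Non-degenerate outputs with gain $Y$): $Y\le\|f(x)\|\le DY$ on $\mathcal X$, and $f(x)/\|f(x)\|$ has density at most $D$ with respect to the uniform probability measure on the sphere.*

Assumption 2 concerns only the function that the network computes. We assume nothing about its hidden representations or intermediate Jacobians.

### 3.2 Structure Analysis

For a set $I$ of blocks, let $f_I$ be the network with all blocks outside $I$ deleted.

**Theorem 1.** *Fix $\mu$ satisfying Assumption 1 and constants $D,K$. There is $c>0$ such that, for every $\varepsilon\in(0,1)$, there is $Y_0$ with the following property. Let a network (1) of any depth and width satisfy Assumption 2 with $Y\ge Y_0$, and let*
$$\sqrt{GW}\le KY. \tag{2}$$
*Then there is a set $I$ of $k$ blocks such that:*

*(a) $1\le k\le K/2$ and $cW^k\le Y\le3W^k$.*

*(b) With probability at least $1-\varepsilon$ over $x$,*
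$$\frac{\|h_l\|}{\|h_{l-1}\|}\ge cY^{1/k}\ \text{ for all }l\in I,\qquad\sum_{l\notin I}\frac{\|h_l-h_{l-1}\|}{\|h_l\|}\le\varepsilon .$$

*(c) $\mathbb E\|f(x)-f_I(x)\|^2\le\varepsilon Y^2$.*

*(d) Every $l\in I$ has $G_l\ge(4-\varepsilon)Y^2/W\ge(4-\varepsilon)G/K^2$.*

All theorems are proved in the Appendix.

**Remark 1.** (Critical Blocks) We call the blocks in $I$ critical. They do not depend on the input, each holds a depth-independent share of $G$, and together they compute the function. The threshold $Y_0$ is independent of $L$ and $m$, but our estimates make it very large when $d$ is large.

**Remark 2.** (Finite Training Sets) A weaker conclusion holds for every input law on the sphere, including a finite sample. If $\|f\|\ge Y>1$ on the inputs and (2) holds, Lemma A.2 gives
$$\frac{\max_lG_l}{G}\ge\frac1{4K^2}\Big(1-\frac{2K}{\log_2Y}\Big). \tag{3}$$

### 3.3 Adaptive Layer Selection

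We now show that regularization enforces (2). Among the networks that fit a target, consider minimizing
$$\mathcal J_p(\theta)=G+\gamma\max_{|S|=p}\sum_{l\in S}G_l+\lambda W. \tag{4}$$
The first term models the implicit penalty of SGD [11], and the last is weight decay. The middle term is an idealized, squared form of the layer-wise penalty of [1], with selection by expected gradient norm. Taking $p=L$ gives the full penalty.

Call a branch $\psi(h)=U\phi(Vh)$ *non-degenerate* if each of its full-dimensional linear pieces is invertible. If the rows of $V$ are in general position and every nonzero input activates at least $d$ neurons, this holds for almost every $U$. Every invertible linear map is also an example, since $Mh=M\phi(h)-M\phi(-h)$.

**Theorem 2.** *Let Assumption 1 hold. Fix a width $m$, non-degenerate branches $\psi_1,\dots,\psi_k$ of that width, $\gamma\ge0$, and $\lambda_0>0$. Set*
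$$F_s=(\mathrm{id}+s\psi_k)\circ\cdots\circ(\mathrm{id}+s\psi_1),\qquad\lambda=\lambda_0s^{2k-2}.$$
*Let $s\to\infty$, with $L\ge k$ and $1\le p\le L$ depending arbitrarily on $s$. Let $\theta$ fit $F_s$ and satisfy $\mathcal J_p(\theta)\le(1+o(1))\inf\mathcal J_p$, where infima are over fits of depth $L$ and width $m$.*

*(a) For large $s$, Theorem 1 applies with $D,K$ independent of $s$ and $L$, and there are exactly $k$ critical blocks.*

*(b) If $k=1$ and $j$ is the critical block, then*
$$\frac{G_j}{G}\to1,\qquad\frac{\|\theta_j\|^2}{W}\to1,\qquad\mathcal J_L(\theta)\le(1+o(1))\inf\mathcal J_L .$$

**Remark 3.** (One Penalized Block Suffices) In part (b), the weight decay is any fixed positive number. The block with the largest gradient norm is eventually the critical one. A minimizer with $p=1$ is an asymptotic minimizer of the full penalty, however quickly the depth grows.

**Remark 4.** (The Regularizer Sets the Number of Blocks) The map $x\mapsto Yx$ has the form $F_s$ for every $k$, with $\psi_i=\mathrm{id}$, $m=2d$, and $s=Y^{1/k}-1$. The same target is therefore fitted with exactly $k$ critical blocks when $\lambda=\lambda_0s^{2k-2}$, for any chosen $k$ and large $Y$.

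**Remark 5.** (The Term $G$ Is Needed) For $L\ge\log Y$, the map $x\mapsto Yx$ has an even factorization with
$$W=4dL(Y^{1/L}-1)=O(\log Y),\qquad G_l=O(Y^2\log Y/L).$$
Suppose that the first term of (4) is dropped, that $p,\gamma$ and $\lambda>0$ are fixed, and that $L\ge Y^2$. Every minimizer then has $W=O(\log Y)$, so no block amplifies by more than $O(\log Y)$. In this example the critical blocks are created by the whole-model penalty, and the layer-wise penalty takes advantage of them.

## 4 Exact Evaluation on Linear Networks

### 4.1 Settings

In this section, $\phi$ is the identity, $\mathbb E[xx^\top]=\mathrm{Id}$, and $m\ge d\ge1$. Assumptions 1 and 2 are not used. A network fits a matrix $M$ if
$$(\mathrm{Id}+U_LV_L)\cdots(\mathrm{Id}+U_1V_1)=M .$$

### 4.2 Comparative Study

Here the concentration is exact, needs no weight decay, and begins at a gain that does not depend on the dimension.

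**Theorem 3.** *Suppose that every singular value of $M$ is at least $6$. For every depth $L$, the minimum of $G$ over linear residual networks that fit $M$ is $2d\|M-\mathrm{Id}\|_*$. Every minimizer has $U_l=0$ and $V_l=0$ in all blocks but one.*

**Remark 6.** (A Gain Condition Is Necessary) The constant $6$ cannot be lowered below $2$. For $d=1$ and $M=-s$, take two balanced blocks with multipliers $1-\delta$ and $-s/(1-\delta)$. They give
$$G/2=s+1+(s^2-s-2)\delta+O(\delta^2).$$
For $0<s<2$ and small $\delta>0$, this is below the one-block value.

**Remark 7.** (Plain Networks) Without skip connections, scaling two adjacent layers by $t$ and $1/t$ preserves the function and changes their contribution to $t^{-2}G_l+t^2G_{l+1}$. Every minimizer of $G$ therefore has $G_l=G/L$, as in [17]. For the targets of Theorem 3, the residual architecture changes the largest share from $1/L$ to $1$.

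### 4.3 Ablation Study

**Impact of Weight Decay** – For isotropic targets, the competition between the two regularizers has an exact threshold at every gain above one.

**Theorem 4.** *Let $M=s\,\mathrm{Id}$ with $s>1$, and let $\lambda>0$. Consider the minimizers of $G+\lambda W$ over linear residual networks that fit $M$.*

*(a) If $\lambda\ge3ds^2$, every minimizer has $G_l=G/L$ for all $l$.*

*(b) If $\lambda<3ds^2$, there is $c=c(d,s,\lambda)>0$ such that every minimizer, at every depth, has $\max_lG_l\ge cG$.*

**Impact of Local Optimization** – In the scalar case, global minimization is not needed. We use the Riemannian gradient flow of $G$ on the manifold of fits, which is the type of limiting flow derived in [12, 13].

**Theorem 5.** *Let $d=m=1$ and $s>1$. Let $\mathcal M$ be the set of parameters with $\prod_l(1+u_lv_l)=s$ and all factors positive. From almost every point of $\mathcal M$, the gradient flow of $G$ on $\mathcal M$ converges to a network with fewer than $1+\log_4s$ nonzero blocks, whatever the depth. For $s\le4$, exactly one block survives.*

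## 5 Conclusion

We showed that gradient norm penalties can turn a deep residual network into a shallow one. In high-gain ReLU networks satisfying Assumptions 1 and 2, condition (2) leaves at most $K/2$ working blocks. For regularized fits of non-degenerate one-block targets, a single block asymptotically carries the whole gradient norm. This gives a setting in which the premise of layer-wise SAM is a theorem.

Our model omits biases, normalization, and trained input and output layers. It does not explain why the critical layers in [1] tend to lie on the output side, and it does not bound test error. It also remains open whether stochastic training reaches these solutions beyond the scalar limiting flow.

## A Appendix

### A.1 Proof of Theorem 1

We first fix notation and prove four lemmas. Let $\Lambda_l$ be the diagonal activation matrix of block $l$. The backpropagated Jacobians are
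$$J_L=\mathrm{Id},\qquad J_{l-1}=J_l(\mathrm{Id}+U_l\Lambda_lV_l).$$
Since the network has no biases, $f=J_lh_l$ for every $l$. In particular, $h_l\ne0$ whenever $f\ne0$. The gradient norms for the two matrices of block $l$ are
$$\alpha_l=\|J_l\|\,\|\phi(V_lh_{l-1})\|,\qquad\beta_l=\|J_lU_l\Lambda_l\|\,\|h_{l-1}\|,$$
so that $G_l=\mathbb E[\alpha_l^2+\beta_l^2]$. Define
$$e_l=\frac{\|h_l-h_{l-1}\|}{\|h_l\|},\quad q_l=\frac{\|h_{l-1}\|}{\|h_l\|},\quad\hat J_l=\frac{\|h_l\|}{\|f\|}J_l,\quad z_l=\frac{\alpha_l\|U_l\|+\beta_l\|V_l\|}{\|f\|},$$
and let $Z=\sum_lz_l$. Note that $|1-q_l|\le e_l$ and $\|\hat J_l\|_{op}\ge1$.

The *gain* of block $l$ at $x$ is $1/q_l$. We call the block a *jump* at $x$ if $q_l<1/2$. A jump has $e_l>1/2$.

**Lemma A.1.** *Suppose that $\|f\|\ge Y$ and (2) holds. Then*
$$e_l\le z_l,\qquad\max_l\|\hat J_l\|_{op}\le1+Z,\qquad\alpha_l\beta_l\ge\|f\|^2\sigma_{\min}(\hat J_l)\,e_lq_l, \tag{5}$$
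$$\|z_l\|_{L^2}\le\frac{\sqrt{G_l}\,\|\theta_l\|}{Y},\qquad\sum_l\|z_l\|_{L^2}\le K. \tag{6}$$

*Proof.* We have $\alpha_l\|U_l\|\ge\|J_l\|_{op}\|h_l-h_{l-1}\|\ge\|f\|e_l$, which gives the first inequality. The recursion for $J_l$ gives
$$\|J_{l-1}\|_{op}\|h_{l-1}\|\le\|J_l\|_{op}\|h_{l-1}\|+\beta_l\|V_l\|\le\|J_l\|_{op}\|h_l\|+\alpha_l\|U_l\|+\beta_l\|V_l\|.$$
Dividing by $\|f\|$ and summing from $\hat J_L=\mathrm{Id}$ gives the second. Since $U_l\Lambda_l\phi(V_lh_{l-1})=h_l-h_{l-1}$,
$$\alpha_l\beta_l\ge\|J_l\|_{op}\,\|J_l(h_l-h_{l-1})\|\,\|h_{l-1}\|,$$
which gives the third. Both parts of (6) follow from the Cauchy–Schwarz inequality. ∎

**Lemma A.2.** *For any input law on the sphere, the hypotheses of Lemma A.1 with $Y>1$ imply (3).*

*Proof.* For $q\ge1/2$ we have $\log_2(1/q)\le2|1-q|$. An input without a jump therefore has $\sum_le_l\ge\frac12\log_2Y$. By (5), (6) and Markov's inequality, this has probability at most $2K/\log_2Y$. Every other input has $\sum_le_l^2\ge1/4$. Finally,
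$$\sum_l\mathbb Ee_l^2\le\frac{W\max_lG_l}{Y^2}\le K^2\,\frac{\max_lG_l}{G}.\qquad∎$$

From here on, the hypotheses of Theorem 1 are in force. The next lemma shows that the later layers can rarely ignore a direction.

**Lemma A.3.** *There is a function $\omega$, depending only on $d,D,K$, with $\omega(\tau)\to0$ as $\tau\to0$, such that for every $l$,*
$$\mathbb P\big(\sigma_{\min}(\hat J_l)\le\tau\big)\le\omega(\tau).$$

*Proof.* Partition the unit sphere according to the activation pattern that a vector $u$ produces when it is fed into blocks $l+1,\dots,L$. On each cell, these blocks act as a fixed matrix $J$.

If $J$ is singular, its output directions lie in a null set. If $J$ is invertible, the map $u\mapsto Ju/\|Ju\|$ is a diffeomorphism of the sphere with Jacobian $|\det J|/\|Ju\|^d$. At $u=h_l/\|h_l\|$, this Jacobian equals $|\det\hat J_l|$.

Apply the change of variables formula on each cell and sum. The output directions that can be reached with $|\det\hat J_l|\le\delta$ form a set of uniform measure at most $\delta$. Assumption 2 then gives
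$$\mathbb P\big(|\det\hat J_l|\le\delta\big)\le D\delta .$$
If $\sigma_{\min}(\hat J_l)\le\tau$ and $\|\hat J_l\|_{op}\le R$, then $|\det\hat J_l|\le\tau R^{d-1}$. By Lemma A.1, the probability in the statement is at most
$$(1+K)^2R^{-2}+D\tau R^{d-1}.$$
Take $R=\tau^{-1/(d+1)}$. ∎

Let $\Delta(x)$ be the sum of $e_l$ over the blocks that are not jumps at $x$.

**Lemma A.4.** *For all $\tau,R>0$,*
$$\mathbb E\Delta\le K\sqrt{\omega(\tau)}+\frac{K^2}{\tau W}, \tag{7}$$
$$\mathbb P\big(\text{some jump has gain below }W/R\big)\le2K\sqrt{\omega(\tau)}+\frac{K^2}{\tau R}. \tag{8}$$

*Proof.* Let $\mathcal E_l=\{\sigma_{\min}(\hat J_l)\le\tau\}$, and put
$$X=\sum_le_l\mathbf 1_{\mathcal E_l},\qquad Q=\sum_le_lq_l\mathbf 1_{\mathcal E_l^c}.$$
By Cauchy–Schwarz and Lemmas A.1 and A.3,
$$\mathbb EX\le\sum_l\|e_l\|_{L^2}\sqrt{\omega(\tau)}\le K\sqrt{\omega(\tau)}.$$
This step avoids a union bound over the layers. By (5) and (2),
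$$\mathbb EQ\le\frac{G}{2\tau Y^2}\le\frac{K^2}{2\tau W}.$$
A non-jump has $q_l\ge1/2$, so $\Delta\le X+2Q$. This proves (7).

If $X\le1/2$, then $\mathcal E_l$ fails at every jump, and every jump has $q_l\le2e_lq_l\le2Q$. Markov's inequality for $X$ and $Q$ proves (8). ∎

*Proof of Theorem 1.* All limits are taken as $Y\to\infty$ and are uniform over the admissible networks.

Block $l$, including its skip connection, has Lipschitz constant at most $1+\|\theta_l\|^2/2$. Hence $Y\le e^{W/2}$ and $W\to\infty$. We may assume that $W\ge2$, so every block is $W$-Lipschitz and has gain at most $W$.

Since $\tau$ is arbitrary in (7), $\mathbb E\Delta\to0$. When $\Delta\le1/2$, every non-jump has $|\log q_l|\le2e_l$. The product of the gains of any collection of non-jumps then lies in $[1/3,3]$.

**Step 1: the number of jumps.** Let $n(x)$ be the number of jumps. Since $n\le2\sum_le_l$, we have $\mathbb P(n>8K)\le1/4$. Choose a constant $R_0\ge1$ for which the probability in (8) is at most $1/4$.

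For large $Y$, there is then an input $x_0\in\mathcal X$ with $\Delta\le1/2$, with $k:=n(x_0)\le8K$, and with all jump gains at least $W/R_0$. Evaluating $\|f(x_0)\|$ gives
$$c_0W^k\le Y\le3W^k,\qquad c_0=\frac{R_0^{-8K}}{3D}. \tag{9}$$
In particular, $k\ge1$.

Now fix any $R$, and consider an input with $\Delta\le1/2$ and all jump gains at least $W/R$. If $n<k$, then $\|f\|\le3W^{k-1}$. If $n>k$, then $\|f\|\ge(W/R)^{k+1}/3$. For large $Y$, each contradicts (9) and Assumption 2. As $R$ is arbitrary, (8) gives $\mathbb P(n=k)\to1$.

Put $a=\sqrt{\mathbb E\Delta}+1/W$, which tends to zero, and let
$$\Omega=\{x\in\mathcal X:\ n(x)=k,\ \Delta(x)\le a\}.$$
Then $\mathbb P(\Omega)\to1$. On $\Omega$, every jump has gain at least $Y/(3W^{k-1})\ge c_1W$, where $c_1=c_0/3$.

**Step 2: deleting the non-jumps.** Let $x\in\Omega$, and suppose that $i$ of the first $l$ blocks are jumps. Let $\Phi$ be the composition of those $i$ blocks. Then
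$$\tfrac13(c_1W)^i\le\|h_l\|\le3W^i,\qquad\|h_l-\Phi(x)\|\le3aW^i. \tag{10}$$
The first part follows from the gain bounds. For the second, a non-jump $l'$ that follows $i'$ jumps adds an error of at most $e_{l'}\|h_{l'}\|\le3e_{l'}W^{i'}$. The remaining jumps multiply this error by at most $W^{i-i'}$. Summing over $l'$ proves the claim.

**Step 3: the jumps do not depend on the input.** Let $\delta=c_1^k/6$, and take $x,x'\in\Omega$ with $\|x-x'\|\le\delta$. Suppose that $l$ is the first block that is a jump for only one of them, say $x$. Let $i<k$ be the number of their common earlier jumps. By (10),
$$\|h_{l-1}(x)-h_{l-1}(x')\|\le(\delta+6a)W^i .$$
Block $l$ is $W$-Lipschitz, so
$$\|h_l(x')\|\ge\big(c_1^k/3-\delta-6a\big)W^{i+1}.$$
For large $Y$, this contradicts $\|h_l(x')\|\le3W^i$. Thus $x$ and $x'$ have the same jumps.

By compactness, the balls of radius $\delta/3$ centered in $\mathcal X$ have probability bounded away from zero. For large $Y$, they all meet $\Omega$. Since $\mathcal X$ is connected, any two points of $\Omega$ are joined by a finite chain in $\mathcal X$ with steps at most $\delta/3$. Moving each point of the chain into $\Omega$ gives steps at most $\delta$.

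The set of jumps is therefore a single set $I$ throughout $\Omega$. Together with (9), this proves (b). Part (c) follows from (10) on $\Omega$, and from $\|f-f_I\|\le DY+W^k=O(Y)$ elsewhere.

**Step 4: gradient norms.** We have
$$\beta_l\|V_l\|\ge\|J_l(h_l-h_{l-1})\|\ge\|f\|\big(1-(1+Z)q_l\big),\qquad\alpha_l\|U_l\|\ge\|f\|(1-q_l).$$
For $l\in I$, this gives $z_l\ge2-(2+Z)/(c_1W)$ on $\Omega$. Since $\mathbb EZ\le K$, we obtain $\mathbb Ez_l\ge2-o(1)$.

The first part of (6) now gives (d). The second gives $2k-o(1)\le K$. As $K$ is fixed and $k$ is an integer, $k\le K/2$ for large $Y$. With (9), this proves (a). ∎

### A.2 Proof of Theorem 2

*Part (a).* Each map $\mathrm{id}/s+\psi_i$ has finitely many full-dimensional linear pieces, whose closures cover $\mathbb R^d$. For large $s$, their matrices and inverses are uniformly bounded. Each map therefore changes norms by bounded factors, and it sends a bounded density of directions to a bounded density. Thus $F_s$ satisfies Assumption 2 with $Y\asymp s^k$ and a fixed $D$.

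To obtain a fit, multiply both matrices of each $\psi_i$ by $\sqrt s$ and set the other blocks to zero. This network has $W=O(s)$. Its nonzero blocks have $\alpha_l,\beta_l=O(s^{k-1/2})$, and its zero blocks have $G_l=0$. Hence $\inf\mathcal J_p=O(s^{2k-1})$, uniformly in $L$ and $p$.

The network $\theta$ therefore has $G=O(s^{2k-1})$ and $W=O(s)$, which gives (2). By Theorem 1(d), $W\ge3Y^2/G$, so $W\asymp s$. Theorem 1(a) gives $s^k\asymp s^{|I|}$, and hence $|I|=k$. ∎

For part (b), we must also show that the non-critical blocks leave the backward signal unchanged.

**Lemma A.5.** *If $k=1$ and $j$ is the critical block, then $h_{j-1}\to x$ and $J_j\to\mathrm{Id}$ in probability.*

*Proof.* The first claim is (10). For $l>j$, on $\Omega$ we have $q_l\ge1/2$ and $\|h_{l-1}\|\ge\|f\|/3$. Moreover, the directions of $h_{l-1}$ and $f$ differ by $O(a)$.

Let $u_{li}$ be the columns of $U_l$ and $v_{li}^\top$ the rows of $V_l$. Telescoping the recursion for $J_l$ gives
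$$\|J_j-\mathrm{Id}\|\le\sum_{l>j}\ \sum_{i\text{ active}}\|J_lu_{li}\|\,\|v_{li}\|. \tag{11}$$
Fix $\zeta>0$. Call an active neuron *marginal* if $v_{li}^\top h_{l-1}<\zeta\|v_{li}\|\|h_{l-1}\|$.

By Cauchy–Schwarz, the other active neurons of block $l$ contribute at most
$$\frac{\|J_lU_l\Lambda_l\|\,\|\phi(V_lh_{l-1})\|}{\zeta\|h_{l-1}\|}=\frac{\alpha_l\beta_l}{\zeta\|J_l\|\,\|h_{l-1}\|^2}\le\frac{6\alpha_l\beta_l}{\zeta Y^2}$$
to (11) on $\Omega$. Here we used $\|J_l\|\|h_{l-1}\|\ge q_l\|f\|$. Their total expectation on $\Omega$ is at most $3G/(\zeta Y^2)=O(1/(\zeta s))$.

If a given neuron is marginal at $x\in\Omega$, then $f/\|f\|$ lies within $\zeta+O(a)$ of a fixed hyperplane. By Assumption 2, this has probability at most $C(\zeta+a)$, with $C$ independent of the neuron. Put
$$\beta_{li}=\|J_lu_{li}\|\,\|h_{l-1}\|\,\mathbf 1_{\{i\text{ active}\}},$$
so that $\sum_i\beta_{li}^2=\beta_l^2$. The expected contribution of all marginal neurons on $\Omega$ is at most
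$$\frac3Y\sum_{l,i}\|\beta_{li}\|_{L^2}\|v_{li}\|\sqrt{C(\zeta+a)}\le3K\sqrt{C(\zeta+a)}.$$
Let $s\to\infty$ and then $\zeta\to0$. ∎

*Part (b).* For a width-$m$ pair $(U,V)$ with columns $u_i$ and rows $v_i^\top$, define
$$\mathcal C(U,V)=(1+\gamma)\,\mathbb E\Big[d\|\phi(Vx)\|^2+\sum_i\|u_i\|^2\mathbf 1_{\{v_i^\top x>0\}}\Big]+\lambda\big(\|U\|^2+\|V\|^2\big).$$
Let $\kappa$ be its infimum over the pairs that represent $\psi_1$ on $\mathcal X$. A network whose only nonzero block is $\sqrt s\,(U,V)$ has objective $s\,\mathcal C(U,V)$. Hence $\inf\mathcal J_p\le\kappa s$.

Along any sequence $s\to\infty$, pass to a subsequence on which $s^{-1/2}\theta_j$ converges to some $(U,V)$ and the limits in Lemma A.5 hold almost surely. By Theorem 1(c) and continuity, $(U,V)$ represents $\psi_1$ on $\mathcal X$. A neuron with $v_i^\top x>0$ in the limit is eventually active, so Fatou's lemma gives
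$$\liminf\frac{(1+\gamma)G_j+\lambda\|\theta_j\|^2}{s}\ge\mathcal C(U,V)\ge\kappa .$$
On the other hand, since $p\ge1$,
$$(1+\gamma)G_j+\lambda\|\theta_j\|^2+\sum_{l\ne j}\big(G_l+\lambda\|\theta_l\|^2\big)\le\mathcal J_p(\theta)\le(\kappa+o(1))s .$$
The sum over $l\ne j$ is therefore $o(s)$. By the proof of part (a) and Theorem 1(d), $G\asymp W\asymp s$, so the two ratios tend to one.

Finally, $\mathcal J_L(\theta)\le\mathcal J_p(\theta)+\gamma\sum_{l\ne j}G_l$ and $\inf\mathcal J_p\le\inf\mathcal J_L$. This proves the last claim. ∎

### A.3 Proof of Theorem 3

Write
$$A_l=\mathrm{Id}+U_lV_l,\qquad P_l=A_{l-1}\cdots A_1,\qquad S_l=A_L\cdots A_{l+1}.$$
These matrices are invertible when $M$ is. The network with block $l$ deleted computes $N_l=S_lP_l$.

**Lemma A.6.** *Every linear fit of $M$ satisfies $G_l\ge2\|N_l\|_*\|M-N_l\|_*$.*

*Proof.* Direct differentiation gives
$$G_l=\|S_l\|^2\|V_lP_l\|^2+\|S_lU_l\|^2\|P_l\|^2\ge2\big(\|S_l\|\|P_l\|\big)\big(\|S_lU_l\|\|V_lP_l\|\big).$$
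Apply $\|XX'\|_*\le\|X\|\|X'\|$ and $M-N_l=S_lU_lV_lP_l$. ∎

Define $\nu(T)=\sum_i\min\{\sigma_i(T),1\}$. If $T=T_1+T_2$ and $T_2$ has rank $r$, Weyl's inequality $\sigma_{i+r}(T)\le\sigma_i(T_1)$ gives $\nu(T)\le\|T_1\|_*+r$. Splitting the singular value decomposition at $1$ attains equality with $\|T_1\|_{op}\le1$. We call this the optimal splitting.

**Lemma A.7.** *Let $X$ be a product of factors $\mathrm{Id}-E_i$ with $\sum_i\|E_i\|_*\le\epsilon$. Then*
$$\nu(X-\mathrm{Id})\le2\epsilon,\qquad\sum_i\max\{\log\sigma_i(X),0\}\le\epsilon .$$

*Proof.* For the optimal splitting $X-\mathrm{Id}=T_1+T_2$,
$$(\mathrm{Id}-E)X-\mathrm{Id}=(T_1-E-ET_1)+(\mathrm{Id}-E)T_2 .$$
One more factor thus increases $\nu$ by at most $2\|E\|_*$, and the first bound follows by induction.

For every $r$, the product of the $r$ largest singular values is submultiplicative. For $\mathrm{Id}-E$, it is at most $\prod_i(1+\sigma_i(E))\le e^{\|E\|_*}$. This gives the second bound. ∎

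*Proof of Theorem 3.* Put $\rho=\|M\|_*\ge6d$ and $\rho_1=\|M-\mathrm{Id}\|_*\le7\rho/6$. A balanced factorization of $M-\mathrm{Id}$ in one block has $G=2d\rho_1$. Consider any fit with $G\le2d\rho_1$. With $a_l=\|N_l\|_*$ and $b_l=\|M-N_l\|_*$, Lemma A.6 gives
$$\sum_la_lb_l\le d\rho_1. \tag{12}$$
Let $I=\{l:a_l<\rho/2\}$ and $\epsilon=\frac16\sum_{l\notin I}b_l$. Blocks in $I$ have $\rho/2<b_l<3\rho/2$. The other blocks contribute at least $3\rho\epsilon$ to (12). Therefore
$$\epsilon\le\frac{7d}{18},\qquad\sum_{l\in I}a_l\le\frac{7d}3 .$$
The matrices $E_l=(M-N_l)M^{-1}$ and $E_l'=M^{-1}(M-N_l)$ have nuclear norm at most $b_l/6$. They satisfy
$$\mathrm{Id}-E_l=S_lS_{l-1}^{-1},\qquad\mathrm{Id}-E_l'=P_{l+1}^{-1}P_l. \tag{13}$$
In particular, $M^{-1}=(\mathrm{Id}-E_L)\cdots(\mathrm{Id}-E_1)$.

**The set $I$ has one element.** If $I$ is empty, Lemma A.7 gives $5d/6\le\nu(M^{-1}-\mathrm{Id})\le7d/9$, which is false.

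If $k=|I|\ge2$, take determinants in the product for $M^{-1}$. For $l\in I$, use $|\det(\mathrm{Id}-E_l)|\le(a_l/d)^d/|\det M|$. This gives
$$6^d\le|\det M|^{k-1}\le e^{\epsilon}\Big(\frac7{3k}\Big)^{kd}\le\Big(\frac{49}{36}e^{7/18}\Big)^d,$$
which is also false. Hence $I=\{j\}$.

**The other blocks do not help.** Let $N=N_j$. By (13), Lemma A.7 applies to $N^{-1}=P_j^{-1}S_j^{-1}$ with this $\epsilon$. Put
$$\delta_+=\sum_i(\sigma_i(N)-1)_+,\qquad\delta_-=\sum_i(1-\sigma_i(N))_+ .$$
Then $a_j=d+\delta_+-\delta_-$. Since $1-t\le\log(1/t)$, the lemma gives $\delta_-\le\epsilon$.

Take the optimal splitting $N^{-1}-\mathrm{Id}=T_1+T_2$, and let $r$ be the rank of $T_2$. Then $\|T_1\|_*+r\le2\epsilon$.

The matrix $N$ is a contraction plus a matrix of nuclear norm $\delta_+$. The $r$ largest singular values of $N-\mathrm{Id}$ therefore sum to at most $2r+\delta_+$. Since $N-\mathrm{Id}=-NT_1-NT_2$, the remaining ones sum to at most $\|NT_1\|_*\le\|T_1\|_*+\delta_+$. Thus $\|N-\mathrm{Id}\|_*\le4\epsilon+2\delta_+$, and
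$$\begin{aligned}a_jb_j-d\rho_1&=(\delta_+-\delta_-)b_j+d(b_j-\rho_1)\\&\ge\delta_+(b_j-2d)-\epsilon(b_j+4d)\ \ge\ -\tfrac{13}6\rho\epsilon .\end{aligned}$$
Adding the other blocks gives $\sum_la_lb_l\ge d\rho_1+\frac56\rho\epsilon$. By (12), $\epsilon=0$.

It follows that $U_lV_l=0$ for $l\ne j$, so $N_j=\mathrm{Id}$ and $G_j\ge2d\rho_1$. Hence $G=2d\rho_1$ and $G_l=0$ for $l\ne j$. As $S_l$ and $P_l$ are invertible, $G_l=0$ forces $U_l=0$ and $V_l=0$. ∎

### A.4 Proof of Theorem 4

Let $\xi_{li}$ be the eigenvalues of $A_l^{-1}$, and put $q_{li}=e^{-t_{li}}=\min\{1,|\xi_{li}|\}$. Taking determinants gives $\sum_{l,i}t_{li}\ge d\log s$.

The matrix $N_l$ is similar to $sA_l^{-1}$, and the nuclear norm dominates the sum of the moduli of the eigenvalues. Lemma A.6 and Cauchy–Schwarz give
$$G_l\ge2s^2\Big(\sum_iq_{li}\Big)\Big(\sum_i(1-q_{li})\Big)\ge2ds^2\sum_iq_{li}(1-q_{li}). \tag{14}$$
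Likewise, $\|\theta_l\|^2\ge2\|A_l-\mathrm{Id}\|_*\ge2\sum_i(q_{li}^{-1}-1)$. Hence
$$G+\lambda W\ge\sum_{l,i}g(t_{li}),\qquad g(t)=2ds^2(e^{-t}-e^{-2t})+2\lambda(e^t-1).$$
Equality holds when every block is balanced and $A_l=e^{t_l}\mathrm{Id}$ with $t_l\ge0$. We have $g(0)=0$, $g'(0)>0$, and
$$g''(t)=2ds^2(e^{-t}-4e^{-2t})+2\lambda e^t .$$

*(a)* If $\lambda\ge3ds^2$, then $g$ is increasing and strictly convex on $[0,\infty)$. By Jensen's inequality, a minimizer has $t_{li}=(\log s)/L$ for all $l,i$, with equality in (14). All the $G_l$ are therefore equal.

*(b)* If $\lambda<3ds^2$, then $g''(0)<0$. There are an integer $n$ and $\delta>0$ such that
$$n\,g\big((\log s)/n\big)\le(1-\delta)g'(0)\log s .$$
For $L\ge n$, the minimum is thus at most $B=(1-\delta)g'(0)\,d\log s$.

Choose $t_0>0$ such that $g(t)>(1-\delta)g'(0)t$ on $(0,t_0]$. A minimizer must have some $t_{li}>t_0$. It also satisfies $2\lambda(e^{t_{li}}-1)\le B$. By (14), $G_l$ is bounded below independently of $L$, while $G\le B$. For $L<n$, the largest share is at least $1/n$. ∎

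### A.5 Proof of Theorem 5

The set $\mathcal M$ is an analytic hypersurface, because it does not contain the origin. With $q_l=(1+u_lv_l)^{-1}$,
$$G=s^2\sum_lq_l^2(u_l^2+v_l^2)\ge2s^2\sum_lq_l|1-q_l| .$$
On a sublevel set, each $q_l$ is bounded above. Since $\prod_lq_l=1/s$, each is also bounded away from zero. The sublevel sets are therefore compact.

We use two standard facts.

- A precompact trajectory of an analytic gradient flow converges to a critical point [26].
- For a $C^1$ self-map of a manifold with nonsingular differential, the points whose orbits converge to a fixed point with an eigenvalue of modulus above one form a null set [25].

Apply the second fact to the time-one map of the flow. Almost every trajectory then converges to a critical point whose Hessian on $\mathcal M$ is positive semidefinite.

At such a point, the variation $(u_l,v_l)\mapsto(cu_l,v_l/c)$ gives $u_l^2=v_l^2$. Every nonzero block thus has $t_l=\log(1+u_lv_l)\ne0$, and
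$$G=2s^2\sum_lg_0(t_l),\qquad g_0(t)=|e^{-t}-e^{-2t}| .$$
We may vary the nonzero $t_l$ while keeping their sum fixed and the blocks balanced. Hence $g_0'(t_l)$ is the same for all nonzero blocks. We have $g_0'<-1$ on $(-\infty,0)$ and $g_0'\ge-1/8$ on $(0,\infty)$. Since $\sum_lt_l=\log s>0$, all nonzero $t_l$ are positive.

Finally, $g_0''<0$ on $(0,\log4)$. Two blocks in this interval would give a direction of negative curvature, so there is at most one. If $n$ blocks are nonzero, then $(n-1)\log4<\log s$. ∎
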